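# Stability Under Preference Updates With and Without Advance Notice

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents revise their preferences, a stable coalition structure may have to be rearranged. We ask how many of the $n$ agents must be moved per update, on average over a long sequence. Our focus is contractual individual stability, which can be attained in every hedonic game. We show that $O(\log n)$ moves per update suffice for arbitrary preferences if it is known in advance who will update and when. The content of the updates need not be known. This bound is tight already for additively separable games in which one valuation changes at a time. Without advance notice, the cost is exponentially higher. Every deterministic online algorithm needs $\Omega(n^{1/3}/\log n)$ moves per update in additively separable games. In general hedonic games, the optimal cost with notice $\tau$ is $\Theta(n/\tau+\log n)$, with or without randomization. Finally, we show that Nash and individual stability cost $\Theta(\sqrt n)$ moves per update in symmetric aversion-to-enemies games.

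## 1 Introduction

Project teams, study groups, and fleets of robots often stay together for longer than their members' preferences stay fixed. Hedonic games [Drèze and Greenberg, 1980] describe such groups at one moment. Each agent evaluates the coalitions that she could belong to, and one looks for a partition from which nobody deviates. In additively separable hedonic games (ASHGs), an agent evaluates a coalition by adding up her valuations for its members [Bogomolnaia and Jackson, 2002].

Frank, Novaković, and Romen [2026] recently asked what it costs to keep a partition stable when valuations change. They charge one unit for every agent who is moved. A single update can force a linear number of moves, and finding a nearest stable partition is usually NP-hard. They therefore introduced the *average distance*, the optimal number of moves per update over a worst-case long sequence. They bounded it by a constant in several cases, each of which assumes symmetry or valuations in $\{-1,0,1\}$, and asked how it behaves for other classes of games.

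The broadest form of this question concerns contractual individual stability (CIS). Of the four standard notions based on single-agent deviations, it is the only one that every hedonic game admits. Can it also be *maintained* cheaply in every hedonic game?

The answer depends on what is known about the future. The average distance lets the planner see the whole sequence of updates. We show that it is logarithmic, and that the planner needs only the schedule of the updates to achieve this. A deterministic planner without such information pays a polynomial price, even in ASHGs.

## 2 Our Contribution

Our first result holds for all hedonic games, and an update may replace an agent's entire utility function. If the update times are known, CIS can be maintained with $2\log_2 n+2$ moves per update in the long run (Theorem 1). An agent whose preferences stay fixed for $\lambda$ steps is moved only $O(1+\log\lambda)$ times in that period, whatever the others do. The theorem also covers contractual group deviations, and hence Pareto optimality when preferences have no ties. For CIS in ASHGs, the algorithm runs in polynomial time.

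We then prove two lower bounds for ASHGs in which one valuation changes per update. The average distance is at least $(\frac14-o(1))\log_2 n$ (Theorem 2). Every online algorithm needs $\Omega(n^{1/3}/\log n)$ moves per update if it is deterministic, or if the updates may depend on the current partition (Theorem 3). For general hedonic games, we determine the cost up to a constant factor for every amount of notice, also for randomized algorithms (Theorem 4 and Corollary 2).

Finally, we consider restricted ASHGs and the other three notions: Nash stability (NS), individual stability (IS), and contractual Nash stability (CNS). In symmetric aversion-to-enemies games, NS and IS have average distance $\Theta(\sqrt n)$ (Theorem 5). Table 1 summarizes the results.

| Class of games | Notion | Average distance | Source |
|---|---|---|---|
| All hedonic games | CIS | $\Theta(\log n)$ | Th. 1, 2 |
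| ASHGs | CIS | $\Theta(\log n)$ | Th. 1, 2 |
| Strict ASHGs | CIS | $O(1)$ | Prop. 1 |
| Symmetric ASHGs | CNS, CIS | $O(1)$ | Prop. 1; Frank et al. if strict |
| Symmetric ASHGs | NS, IS | $\Theta(n)$ | Frank et al. |
| Symmetric, values $\{-n,1\}$ | NS, IS | $\Theta(\sqrt n)$ | Th. 5 |
| Symmetric, values $\{-1,n\}$ | all four | $O(1)$ | Prop. 1 |
| Symmetric, values $\{-1,0,1\}$ | all four | $O(1)$ | Frank et al. |

*Table 1: Average distances. All upper bounds except those in the first two rows are achieved online.*

## 3 Related Work

The model is due to Frank et al. [2026], who use the partition distance of Day [1981]. Besides their entries in Table 1, they give a constant bound for CIS with non-symmetric valuations in $\{-1,0,1\}$. We know of no earlier sublinear upper bound or superconstant lower bound on the average distance of CIS in unrestricted ASHGs. Other dynamic models let deviations alter the valuations [Boehmer et al., 2022] or assign arriving agents irrevocably [Bullinger and Romen, 2023].

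Serial dictatorship is a standard tool for Pareto optimality in hedonic games [Aziz et al., 2013a]. Aziz et al. [2013b] proposed a polynomial-time algorithm for CIS in ASHGs, which Bullinger et al. [2025] corrected. Our rule for ASHGs is a variant of their approach.

Known deletion times have long been used to support deletions in data structures at logarithmic overhead [Dobkin and Suri, 1991; Chan, 2012; Peng and Rubinstein, 2022]. The scheduling in Theorem 1 is an instance of this idea. What we add is that stable partitions can be built so that the idea bounds the number of moves. Peng and Rubinstein also show, in an oracle model of running time, that the deletion order must be known. Our lower bounds count moves and hold for unbounded computation.

The counting step in Theorem 2 is the bit-reversal argument of Wilber [1989] for search trees. The potential in Theorem 5 draws on the study of chains of integer partitions [Greene and Kleitman, 1986], which Ducoffe et al. [2012] applied to convergence in a fixed coloring game. The matching lower bound is a threshold cascade in the style of Granovetter [1978].

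## 4 Model

### 4.1 Hedonic Games

A *hedonic game* consists of a set $N$ of $n$ agents and, for each $i\in N$, a utility $u_i(C)$ for every coalition $C\ni i$. In a partition $\pi$, the coalition of $i$ is $\pi(i)$ and her utility is $u_i(\pi(i))$.

In an ASHG, $u_i(C)=\sum_{j\in C\setminus\{i\}}v_i(j)$ for rational *valuations* $v_i(j)$. We say that $i$ *likes* $j$ if $v_i(j)>0$ and *dislikes* $j$ if $v_i(j)<0$. An ASHG is *symmetric* if $v_i(j)=v_j(i)$ for all $i,j$, and *strict* if no valuation is zero. *Aversion-to-enemies games* (AEGs) have valuations in $\{-n,1\}$, and *appreciation-of-friends games* (AFGs) have valuations in $\{-1,n\}$ [Dimitrov et al., 2006]. Logarithms are binary.

### 4.2 Stability

A *move* transfers one agent to another, possibly empty, coalition. It is

- an *NS deviation* if she strictly gains,
- an *IS deviation* if she strictly gains and nobody in the coalition she joins loses,
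- a *CNS deviation* if she strictly gains and nobody in the coalition she leaves loses,
- a *CIS deviation* if she strictly gains and nobody loses.

A partition is $X$ if it admits no $X$ deviation.

A *contractual group deviation* by a nonempty set $D$ leads from $\pi$ to a partition that agrees with $\pi$ on $N\setminus D$, such that all members of $D$ strictly gain and nobody loses. A partition without such a deviation is *group CIS*. This implies CIS. If no agent is indifferent between two coalitions, it also implies Pareto optimality: given a Pareto improvement, let $D$ consist of the agents whose coalition changes.

### 4.3 Problem Statement

The distance $d(\pi,\pi')$ is the least number of moves that turn $\pi$ into $\pi'$. A *labeling* $x\in N^N$ induces the partition in which agents with equal labels are together. We use two immediate facts.

- **(D1)** Labelings that differ on $r$ agents induce partitions at distance at most $r$.
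- **(D2)** If each of $r$ disjoint pairs of agents is together in exactly one of $\pi$ and $\pi'$, then $d(\pi,\pi')\ge r$.

Consider a sequence of games $G_0,\dots,G_m$ on $N$. In an *update*, one designated agent may replace her utility function. A *single-valuation update* of an ASHG changes at most one value $v_i(j)$, together with $v_j(i)$ if we work within a symmetric class. For classes of ASHGs, we use single-valuation updates. Following Frank et al. [2026], the *average distance* of $X$ in a class of games is

$$d_X(n)=\lim_{m\to\infty}\ \max_{G_0,\dots,G_m,\ \pi_0}\ \min_{\pi_1,\dots,\pi_m}\ \frac1m\sum_{t=1}^m d(\pi_{t-1},\pi_t),$$

where each $\pi_t$ is $X$ in $G_t$. The limit exists because the worst-case total distance is subadditive in $m$.

An algorithm has *notice* $\tau\in\{1,2,\dots\}\cup\{\infty\}$ if, when choosing $\pi_t$, it knows $G_0,\dots,G_t$ and which agents update at steps $t+1,\dots,t+\tau-1$. This includes knowing whether the sequence ends within those steps. An algorithm is *online* if $\tau=1$. An *adaptive* adversary sees the current partition before choosing the next update, whereas an *oblivious* adversary fixes the sequence in advance.

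## 5 Results for Arbitrary Preferences

A *sequential rule* maps a game and an ordering $o_1,\dots,o_n$ of $N$ to a labeling, such that the label of $o_j$ depends only on the list $o_1,\dots,o_j$ and the utility functions of these $j$ agents.

**Lemma 1.** *There is a sequential rule that yields a group CIS partition in every hedonic game. There is a polynomial-time sequential rule that yields a CIS partition in every ASHG.*

*Proof.* **General games.** Fix an order on the labels and let $X_0=N^N$. To obtain $X_j$ from $X_{j-1}$, keep the labelings that maximize the utility of $o_j$, and among these keep the ones that minimize her label. Then $X_n$ consists of one labeling $x$, and the rule is sequential.

Suppose that $D$ has a contractual group deviation. Since there are $n$ labels, the resulting partition is induced by a labeling $y$ that agrees with $x$ outside $D$. Let $o_j$ be the first member of $D$. Each earlier agent has the same label in $y$ as in $x$ and at least the same utility. By induction, $y\in X_{j-1}$. But $o_j$ strictly prefers $y$ to $x$, which contradicts $x\in X_j$.

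**ASHGs.** We build the coalitions by processing the agents in order, skipping those who are already placed. Some members of each coalition are its *leaders*.

The *options* of an unplaced agent $i$ are the empty coalition and each existing coalition in which no leader dislikes her. For an option $C$, let $R(C)$ consist of the other unplaced agents whom $i$ likes and no leader of $C$ dislikes. Agent $i$ chooses an option that maximizes $\sum_{j\in C\cup R(C)}v_i(j)$, with ties broken in a fixed way. She joins it as a leader, and the agents in $R(C)$ join it as non-leaders. A coalition is labeled by its founder. The first $j$ steps read only the valuations of $o_1,\dots,o_j$ and place $o_j$, so the rule is sequential.

A non-leader is liked by a leader of her coalition and has no CIS deviation. Now let $i$ be a leader, and let $\omega$ be the maximum attained in her step. She dislikes nobody who is added to her coalition later, so her final utility is at least $\omega$.

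Let $B$ be another final coalition, possibly empty, in which nobody dislikes $i$. Let $C$ be the part of $B$ placed before her step. Then $C$ was one of her options, and every member of $B\setminus C$ whom she likes was in $R(C)$. Joining $B$ therefore gives her at most $\omega$. ∎

We apply these rules to an ordering that favors agents who are far from their own updates.

**Theorem 1.** *For every $\tau$, there is a deterministic algorithm with notice $\tau$ that, for any initial partition and any $m$ updates of a hedonic game, outputs group CIS partitions with*

$$\sum_{t=1}^m d(\pi_{t-1},\pi_t)\le 2(m+n)(\log n+1)+\frac{2n(m+1)}{\tau}.$$

*If $\tau=\infty$, an agent is moved at most $2\log\lambda+2$ times between two consecutive updates of her own that are $\lambda$ steps apart. For ASHGs, the same bounds hold for CIS with polynomial time per update.*

*Proof.* For each agent, split $\{0,\dots,m\}$ into *spells* by starting a new spell at each of her updates. A *dyadic interval* is a set of integers of the form $[q2^e,(q+1)2^e)$ with integers $q,e\geq0$. Split each spell into *blocks*, its maximal dyadic subintervals of length at most $\tau$. Let $I_i(t)$ be the block of agent $i$ that contains $t$. It can be determined at time $t$ with notice $\tau$.

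At time $t$, order the agents by decreasing $|I_i(t)|$, breaking ties by name, and apply the appropriate rule from Lemma 1.

We claim that the label of agent $i$ is constant on each of her blocks $I$. Any two dyadic intervals are nested or disjoint. Hence every other agent either has one block containing $I$, or has only strictly shorter blocks during $I$. Agents of the second kind follow $i$ throughout $I$. Agents of the first kind keep their block lengths and utility functions throughout $I$. Thus the ordering up to and including $i$ is constant on $I$, as are the utility functions of these agents. The claim follows because the rule is sequential.

By (D1), the total distance is at most the number of blocks. Here each agent's first block pays for the transition from the initial partition.

Let $B$ be the largest power of two that is at most $\tau$, with $B=\infty$ if $\tau=\infty$. There are at most $n(m+1)/B\le 2n(m+1)/\tau$ blocks of length $B$. A spell has at most two blocks of each smaller length, because the middle one of three could be doubled within the spell. So a spell of length $\lambda$ has at most $2\log\lambda+2$ such blocks, which gives the individual guarantee.

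There are $m+n$ spells, of total length $n(m+1)$, so their mean length is at most $n$. Concavity of the logarithm gives the stated bound. ∎

## 6 Lower Bounds for ASHGs

A planner has much freedom in an ASHG. It can put an agent together with everyone she likes, and her veto then keeps them all there. We first build a gadget that makes such shortcuts expensive.

### 6.1 Venues

A *venue game* has a set $P$ of *players* and a set $A$ of *anchors*. Each anchor $a$ *admits* some of the players. Let $F_a$ consist of the other anchors and the players whom $a$ does not admit. For each anchor $a$, add an agent $z_a$ and two *crowds* $K_a,K'_a$ of $L\ge|P|$ agents each. The valuations are as follows.

- Members of $K_a$ value $a$ at $2$, $z_a$ at $1$, and each agent in $F_a$ at $-4$.
- Members of $K'_a$ value $z_a$ at $1$, and each agent in $F_a\cup\{a\}$ at $-4$.
- Agents $a$ and $z_a$ value each agent in $F_a$ at $-1$.
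- Players have arbitrary valuations for players and anchors. Only these are updated.
- All other valuations are $0$.

We may pad the game with agents whose incoming and outgoing valuations are all $0$. No non-player likes a player.

An anchor $a$ is *clear* in $\pi$ if $\pi(a)\cap F_a=\emptyset$, and $\pi$ is *clear* if all anchors are. In a clear partition, a player's *venue* is the unique anchor in her coalition, or "none" if there is no such anchor.

**Lemma 2.** *Let $\pi$ and $\pi'$ be CIS partitions of venue games that differ only in the players' valuations.*

1. *If no player likes $a$ in the game of $\pi$, then $a$ is clear in $\pi$.*
2. *If $a$ is clear in $\pi$, no non-player in $\pi(a)$ dislikes a player admitted by $a$.*
3. *If some anchor is clear in exactly one of $\pi,\pi'$, then $d(\pi,\pi')\ge L$.*
4. *If both partitions are clear, $d(\pi,\pi')$ is at least the number of players whose venue differs.*

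*Proof.* Everyone is indifferent to crowd members, so they have no NS deviation in a CIS partition. A coalition that meets $F_a$ gives negative utility to the members of $K_a\cup K'_a$, so it contains none of them. It does not contain $z_a$ either, since she would have negative utility and nobody there would like her. If no player likes $a$, the same argument applies to $a$. This proves (1).

Let $a$ be clear and let $b\ne a$ be an anchor. Then $b\notin\pi(a)$. Since $a\in F_b$, the coalition $\pi(a)$ also avoids $K_b\cup K'_b\cup\{z_b\}$. The agents in the gadget of $a$ dislike no admitted player. This proves (2).

If $a$ is clear, its coalition is worth at least $2$ to members of $K_a$, and all others are worth at most $1$. Its coalition has negative value for members of $K'_a$. So all of $K_a$ and none of $K'_a$ are with $a$.

If $a$ is not clear, then $z_a$ is not with $a$. The coalition of $z_a$ is worth $1$ to both crowds, and all others are worth at most $0$. So both crowds are with $z_a$. Pairing $K_a$ with $K'_a$ and applying (D2) proves (3).

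For (4), pair each player whose venue differs with a separate member of $K_a$, where the anchor $a$ is her venue in one of the two partitions, and apply (D2). ∎

### 6.2 The Average Distance

**Theorem 2.** *In ASHGs under single-valuation updates, $d_{\mathrm{CIS}}(n)\ge(\frac14-o(1))\log n$. This holds with integer valuations of absolute value $O(\log n)$.*

*Proof.* Take the complete binary tree of height $\ell\ge2$, whose nodes are the binary strings of length at most $\ell$. We define a venue game $G$ with $L=\ell^32^\ell$.

- Each leaf $y$ has two players $p_y$ and $q_y$.
- Each node $w$ has an anchor $a_w$. It admits the players of the leaves in the subtree of $w$, and they value it at $|w|+1$.
- One further anchor $a_\bot$ admits all players, and they value it at $-1$.
- Players value one another at $-(\ell+3)$. Their other valuations are $0$.

There are $2^{\ell+1}(2L+3)$ agents, so we can take $\ell=(\frac12-o(1))\log n$. Let $G^y$ arise from $G$ by raising the valuation of $p_y$ for $a_\bot$ to $\ell+2$.

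**Claim.** In a clear CIS partition of $G^y$, for every proper prefix $w$ of $y$, exactly one player is at $a_w$. She comes from the child subtree of $w$ that does not contain $y$.

Nobody likes a player, so players have nonnegative utility. Hence no two players are together, and only $p_y$ can be at $a_\bot$. By Lemma 2(2), a player may join any anchor that admits her and has no player. It follows that $p_y$ is at $a_\bot$.

Call a player other than $p_y$ a *candidate* for $w$ if $a_w$ admits her and she is not at an anchor strictly below $w$. Only a candidate can be at $a_w$. If $w$ has a candidate, then $a_w$ has a player, since otherwise the candidate would deviate to it.

By induction from the leaves, every node off the path to $y$ has two candidates and passes one of them to its parent. The leaf $y$ has one candidate and passes none on. Each proper prefix of $y$ therefore has one candidate, who comes from its child off the path, and passes none on. This proves the claim.

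We repeat the following phase, which starts and ends in $G$.

1. Set the players' positive valuations to $0$, one at a time, and then restore them.
2. For $t=0,\dots,\ell^22^\ell-1$, pass to $G^{y(t)}$ and back to $G$. Here $y(t)$ lists the lowest $\ell$ bits of $t$, least significant first.

A phase has $(2\ell^2+4\ell+4)2^\ell$ updates. By Lemma 2(1), the partition in the middle of the first part is clear. If a later partition in the phase is not clear, the phase costs at least $L$ by Lemma 2(3).

Otherwise, consider a node $w$ with $|w|=j<\ell$. It is a prefix of $y(t)$ for $\ell^22^{\ell-j}$ values of $t$, and the next bit alternates along these values. By the claim, some player leaves $a_w$ between any two consecutive ones. By Lemma 2(4), the phase costs at least

$$\sum_{j=0}^{\ell-1}2^j\left(\ell^22^{\ell-j}-1\right)\ge(\ell^3-1)2^\ell.$$

In both cases, the cost per update is at least $(\frac12-o(1))\ell$. ∎

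**Corollary 1.** *Both for ASHGs and for general hedonic games, $d_{\mathrm{CIS}}(n)=\Theta(\log n)$.*

### 6.3 Online Algorithms

The next construction arranges venues in a Condorcet cycle, so that all but one member of a group prefer each venue to its predecessor. A planner could escape the cycle by splitting the group between distant venues. We prevent this by making a venue attractive only when it holds a certain set of tokens. Two venues can hold their sets simultaneously only if they are consecutive.

**Theorem 3.** *For every online algorithm that maintains a CIS partition in ASHGs, an adaptive adversary can produce arbitrarily long sequences of single-valuation updates that cost $\Omega(n^{1/3}/\log n)$ moves per update. If the algorithm is deterministic, the sequences can be fixed in advance.*

*Proof.* Let $k$ be a sufficiently large multiple of $3$, let $\beta=\lceil\log k\rceil$, and let $r=2\beta+1$. Indices $t$ and $j$ range over $\mathbb Z_k$.

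**Tokens.** Take three disjoint copies $B_0,B_1,B_2$ of $\{1,\dots,\beta\}\times\{0,1\}$ and three further elements $c_0,c_1,c_2$. These $3r$ elements are the *tokens*. Subscripts of $B$ and $c$ are read modulo $3$. Let $W_t\subseteq B_t$ consist of the pairs $(e,\text{the $e$-th bit of }t)$, and set

$$T_t=\{c_t\}\cup W_t\cup(B_{t-1}\setminus W_{t-1}).$$

Then $|T_t|=r$. If $t'\equiv t\pmod 3$, both $T_t$ and $T_{t'}$ contain $c_t$. If $t'\equiv t+1\pmod 3$, their intersection is $W_t\setminus W_{t'-1}$, which is empty exactly when $t'=t+1$. Hence

$$T_t\cap T_{t'}=\emptyset\iff t'=t\pm1.\tag{1}$$

**The game.** We define a venue game $G$ with $L=k^2$. The players are the tokens and $k$ *followers* $f_j$. For each $t$, an anchor $a_t$ admits the followers and $T_t$. One further anchor, called *home*, admits only the followers. The game has $\Theta(k^3)$ agents, so we can take $k=\Theta(n^{1/3})$.

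Let $M=k+1$ and $H=3rM+1$. Write $\langle z\rangle$ for the representative of $z$ modulo $k$ in $\{1,\dots,k\}$. Follower $f_j$ values

- each token at $M$,
- home at $H$,
- the anchor $a_t$ at $H-rM+\langle t-j\rangle$.

All other valuations of players are $0$. Everyone is indifferent to the followers, so they have no NS deviation in a CIS partition.

In a clear partition, call $a_t$ *open* if its coalition contains $T_t$. An open $a_t$ is worth $H+\langle t-j\rangle$ to $f_j$. Home is worth $H$, and every other coalition is worth less than $H$. If $a_t$ and $a_{t+1}$ are both open, all followers except $f_t$ prefer $a_{t+1}$.

By (1), at most two anchors are open, and two open anchors are consecutive. So in a clear CIS partition of $G$, either all followers are at home, or at least $k-1$ of them are at one anchor $a_t$.

Let $G^t$ arise from $G$ by the following $r+1$ updates. Each token in $T_{t+1}$ now values $a_{t+1}$ at $1$, and $f_{t-1}$ now values $a_{t-1}$ at $0$.

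**Claim.** In a clear CIS partition of $G^t$, at most one follower is at home and at most one is at $a_t$.

We first show that $a_{t+1}$ is open whenever every follower is at home, at $a_t$, or at $a_{t+1}$. Consider a token of $T_{t+1}$ that is not at $a_{t+1}$. Neither home nor $a_t$ admits her, so she is with no follower, and nobody objects to her leaving. By Lemma 2(2), nobody objects to her joining $a_{t+1}$. She would gain $1$, a contradiction.

Suppose that a follower other than $f_{t-1}$ is at home. Then no anchor is open, so all followers are at home. This contradicts the preceding paragraph.

Suppose that a follower is at $a_t$. Then $a_t$ is open, nobody among the followers is at home, and only $a_{t-1}$ or $a_{t+1}$ can also be open. No follower is at $a_{t-1}$: it is worth less than $H$ to $f_{t-1}$, and all the others prefer $a_t$. Thus $a_{t+1}$ is open, and only $f_t$ can be at $a_t$. This proves the claim.

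**The adversary.** The adversary plays rounds that start and end in $G$. Let $\pi$ be the partition at the start of a round.

*Case 1: some anchor $a$ is not clear in $\pi$.* Set the followers' valuations for $a$ to $0$ and then restore them. This takes $2k$ updates. By Lemma 2(1) and 2(3), it costs at least $k^2$ moves.

*Case 2: $\pi$ is clear.* Choose $t$ such that at least $k-1$ followers are at $a_t$, or choose any $t$ if they are at home. Pass to $G^t$ and back, using $2r+2$ updates. If the algorithm's partition for $G^t$ is not clear, the round costs at least $k^2$ moves by Lemma 2(3). Otherwise, the claim and Lemma 2(4) show that it costs at least $k-2$ moves.

Every round therefore costs $\Omega(k/\log k)$ moves per update. A deterministic algorithm can be simulated beforehand, which gives the last statement. ∎

By Theorem 1, these same sequences can be served with $O(\log n)$ moves per update in the long run when their schedule is known.

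## 7 Limited Notice in General Hedonic Games

For unrestricted preferences, the second term in Theorem 1 is also necessary, and randomization does not help.

**Theorem 4.** *For every finite $\tau$, every randomized algorithm with notice $\tau$ that maintains a CIS partition in general hedonic games makes $\Omega(n/\tau)$ expected moves per update on some arbitrarily long sequences chosen by an oblivious adversary.*

*Proof sketch.* We construct a game whose CIS partitions are pairwise at distance $\Omega(n)$. Each of them has $\Omega(n)$ agents, any one of whom can destroy its stability by a fixed update. A uniformly random agent then updates once every $\tau+2$ steps. The full proof is in Appendix A. ∎

Combining Theorems 1, 2, and 4 gives the value of notice.

**Corollary 2.** *In general hedonic games, the optimal long-run number of moves per update for maintaining CIS with notice $\tau$ is $\Theta(n/\tau+\log n)$. This holds for deterministic and for randomized algorithms, and also for group CIS.*

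## 8 Restricted ASHGs

### 8.1 Constant Average Distance

The lower bounds in Section 6 use both asymmetry and zero valuations. Both are needed, as we see by adapting the singleton-counting argument of Frank et al. [2026].

**Proposition 1.** *In strict ASHGs, $d_{\mathrm{CIS}}(n)\le4$. In symmetric ASHGs, $d_X(n)\le4$ for $X\in\{\mathrm{CNS},\mathrm{CIS}\}$. In symmetric AFGs, $d_X(n)\le2$ for all four notions. These bounds are achieved online.*

*Proof.* Call two agents *partners* if they like each other. We start from singletons, at a one-time cost of at most $n$, and maintain that every agent who is not alone has a partner in her coalition. Then only singletons can have CNS or CIS deviations.

A CIS deviation of a singleton in a strict game brings her to a partner. So does a CNS deviation of a singleton in a symmetric game. Such a deviation preserves the invariant and reduces the number of singletons. We perform these deviations whenever possible.

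After an update, only the two agents involved can violate the invariant, and we isolate those who do. This deprives nobody of a partner, takes at most two moves, and creates at most two singletons. The total number of moves is at most $4m+2n$.

In a symmetric AFG, put all agents who like someone into one coalition and leave the others alone. This partition is NS, and an update changes the status of at most two agents. ∎

### 8.2 NS and IS in Aversion-to-Enemies Games

In a symmetric AEG, call two agents *friends* if their valuation is $1$ and *enemies* otherwise.

**Theorem 5.** *In symmetric AEGs and for $X\in\{\mathrm{NS},\mathrm{IS}\}$,*

$$\sqrt{n/2}-O(1)\le d_X(n)\le\lceil\sqrt n\rceil.$$

*The upper bound is achieved online by performing arbitrary NS deviations after each update until none remains.*

*Proof.* **Upper bound.** Let $K=\lceil\sqrt n\rceil$. For a partition $\pi$ with coalition sizes $s_1\ge s_2\ge\dots$, call $(r,c)$ a *cell* if $1\le c\le s_r$. Define

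$$\Psi(\pi)=\sum_{\text{cells }(r,c)}\big(\min(c,K)-\min(r,K)\big).$$

A move replaces at most one cell by another, so it changes $\Psi$ by at most $2K-2$.

Suppose that an agent moves from a coalition of size $s$ to one of size $s'\ge s$. Let $r$ be the number of coalitions of size at least $s$, and let $r'-1$ be the number of size greater than $s'$. The cell $(r,s)$ is replaced by $(r',s'+1)$. Both coalitions involved are counted in $r$ but not in $r'-1$, so $r'<r$. The change in $\Psi$ is

$$\big[\min(s'+1,K)-\min(s,K)\big]+\big[\min(r,K)-\min(r',K)\big].$$

Both brackets are nonnegative. If $s<K$, the first is positive. Otherwise $r\le n/s\le K$, and the second is positive.

Let $E(\pi)$ count the enemy pairs within coalitions, and set $\Phi=\Psi-2KE$. An NS deviation either reduces the number of enemies in the deviator's coalition, or keeps that number and increases the number of friends. In the first case, $\Phi$ rises by at least $2$. In the second, $s'\ge s$ and $\Phi$ rises by at least $1$.

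An update lowers $\Phi$ only if it turns friends into enemies, and then by at most $2K$. At most $(m+n^2)/2$ of $m$ updates are of this kind. Since $|\Phi|=O(Kn^2)$, there are at most $Km+O(Kn^2)$ deviations.

**Lower bound.** Take disjoint sets $D$, $Y=\{y_1,\dots,y_k\}$, and $C_1,\dots,C_k$, with $|D|=4$ and $|C_j|=j+2$. In the game $G^+$, the sets $D\cup Y$ and $C_j\cup\{y_j\}$ are cliques of friends. All other pairs are enemies, including those with padding agents. We can take $k=\sqrt{2n}-O(1)$. The game $G^-$ arises by turning two disjoint pairs within $D$ into enemies.

In an IS partition, every coalition is a clique. Moreover,

$$\text{if $i$ is a friend of all members of another coalition $B$, then }|B|<|\pi(i)|.\tag{2}$$

Applying (2) in both directions shows that two friends with the same other friends are together. It also shows that no clique contains two coalitions. In both games, each $C_j$ therefore lies in one coalition, which is $C_j$ or $C_j\cup\{y_j\}$.

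In $G^-$, every $y_j$ is with $C_j$. Otherwise take the largest $j$ for which this fails. The coalition of $y_j$ consists of at most two members of $D$ and at most $j$ members of $Y$. Its size is at most $|C_j|$, contradicting (2).

In $G^+$, the set $D$ lies in one coalition $B\subseteq D\cup Y$, and every $y_j$ is in $B$. Otherwise take the smallest $j$ with $y_j\notin B$. Her coalition cannot lie within the clique $D\cup Y$, so it is $C_j\cup\{y_j\}$ and has size $j+3$. But $|B|\ge4+(j-1)$, contradicting (2).

By (D2), any IS partition of $G^+$ is at distance at least $k$ from any IS partition of $G^-$. NS partitions are IS. Alternating between the two games thus costs at least $k/2$ moves per update for both notions. ∎

## 9 Conclusion

Contractual individual stability can be maintained in every hedonic game at logarithmic average cost if the schedule of updates is known. This is optimal even for ASHGs. Without notice, deterministic algorithms pay a polynomial cost in ASHGs, and all algorithms pay a linear cost in general games.

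Two questions about online algorithms for ASHGs remain open. The deterministic cost lies between $\Omega(n^{1/3}/\log n)$ and $O(n)$, and we do not know its order. Theorem 3 also does not cover randomized algorithms against an oblivious adversary, for which we have only the logarithmic lower bound of Theorem 2.

## A Missing Proofs in Section 7

*Proof of Theorem 4.* Let $n$ be large. The agents are two anchors $a,b$ and the players $P=\mathbb Z_p$, where $p=2k$. If $n$ is odd, we add an indifferent agent whose presence everyone ignores. Let $s=\lfloor\varepsilon p\rfloor$ for a sufficiently small constant $\varepsilon>0$.

**Configurations.** A *configuration* is a triple $\sigma=(S,h,g)$ with $S\subseteq P$, $|S|=s$, $h\in S$, and $g\in P\setminus S$. The players in $S\setminus\{h\}$ are *critical* in $\sigma$. For a critical player $i$, let $h'$ be the first of $h+1,h+2,\dots$ outside $S$, and define

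$$\sigma^i=\big((S\setminus\{i\})\cup\{h'\},\ h',\ i\big).$$

The critical players of $\sigma^i$ are exactly those in $S\setminus\{i\}$, and $\sigma^i\ne\sigma$. Let $\Sigma$ be a strongly connected component, without outgoing arcs, of the digraph with arcs $\sigma\to\sigma^i$. Every member of $\Sigma$ has a predecessor in $\Sigma$, and $|\Sigma|\ge s\ge4$. From now on, all configurations are in $\Sigma$.

Let $\operatorname{lev}_j(\sigma)\in\{1,\dots,p\}$ be congruent to $h-j$ modulo $p$. By the choice of $h'$,

$$\operatorname{lev}_j(\sigma^i)>\operatorname{lev}_j(\sigma)\quad\text{for all }j\notin S.\tag{3}$$

**Words.** We assign to each $\sigma=(S,h,g)$ a set $w_\sigma\subseteq P$ of size $k$ that contains $S$ and omits $g$, such that any four distinct configurations satisfy

$$\big|(w_{\sigma_1}\cap w_{\sigma_2})\setminus(w_{\sigma_3}\cup w_{\sigma_4})\big|\ge k/20.\tag{4}$$

To find these sets, split $P$ into $k$ pairs and let each word take one random element of each pair, independently. Each pair contributes to the set in (4) with probability $1/8$. By Hoeffding's inequality, the set has fewer than $k/16$ elements with probability at most $e^{-k/128}$. Since $|\Sigma|\le p^2(e/\varepsilon)^{\varepsilon p}$, a union bound over quadruples succeeds for small $\varepsilon$. At most $s+1$ exchanges per word then make it contain $S$ and omit $g$. These reduce each count by at most $8(s+1)\le k/80$, which gives (4).

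Let $\pi_\sigma=\{\{a\}\cup w_\sigma,\ \{b\}\cup(P\setminus w_\sigma)\}$. For $\sigma\ne\rho$, both $w_\sigma\cap w_\rho$ and $w_\sigma\setminus w_\rho$ have at least $k/20$ elements by (4). Pairing them and applying (D2) yields

$$d(\pi_\sigma,\pi_\rho)\ge k/20.\tag{5}$$

**Scripted sets.** For an arc $\sigma\to\sigma^i$, let $R(\sigma,i)$ be the family of sets $x$ with

$$w_\sigma\cap w_{\sigma^i}\subseteq x\subseteq(w_\sigma\cup w_{\sigma^i})\setminus\{i\}\quad\text{and}\quad|x|\in\{k-1,k\}.$$

Such a set is *scripted* with *target* $\sigma^i$. It contains $S\setminus\{i\}$ and omits $i$. The family includes $w_\sigma\setminus\{i\}$ and $w_{\sigma^i}$. In particular, every word $w_\rho$ is scripted with target $\rho$.

**Claim 1.** Let $x\in R(\sigma,i)$ and $y\in R(\rho,j)$, where $x\subseteq y$ and $\sigma^i\ne\rho^j$. Then $\rho^j=\sigma$ and $y=x\cup\{i\}$.

By (4), the configurations $\sigma,\sigma^i,\rho,\rho^j$ are not all distinct. Write $\sigma=(S,h,g)$. If $\rho=\sigma$ or $\rho=\sigma^i$, then $j\in S\setminus\{i\}\subseteq x$, whereas $j\notin y$. This is impossible, so $\rho^j=\sigma$. Now $y$ contains all critical players of $\sigma$, including $i$. Since $i\notin x$ and $|y|\le|x|+1$, the claim follows. Taking $x=y$ shows that the target of a scripted set is unique.

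**The games.** Associate the set $x\subseteq P$ with the coalitions $\{a\}\cup x$ and $\{b\}\cup(P\setminus x)$. These coalitions are *scripted* if $x$ is. If $x$ has target $\sigma$, then in the game $G$ a player $j$ in either coalition has utility

$$U_j(x)=\begin{cases}(p+4)\,p&\text{if $j$ is critical in }\sigma,\\[2pt](p+4)\operatorname{lev}_j(\sigma)-|x\mathbin\triangle w_\sigma|&\text{otherwise.}\end{cases}$$

These utilities are at least $4$.

Fix one word $w_0$. The *home anchor* of a player is $a$ if she is in $w_0$, and $b$ otherwise. In an unscripted coalition with exactly one anchor, a player has utility $2$ if it is her home anchor and $1$ if not. With both anchors or neither, she has utility $0$. An anchor has utility $1$ when apart from the other anchor, and $0$ otherwise.

For a player $i$, let $G^i$ arise from $G$ by changing $U_i(x)$ to $3$ whenever $i$ is critical in the target of $x$. This is one update by agent $i$.

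Suppose that $y$ has target $\sigma=(S,h,g)$ and $x$ has target $\sigma^i$. Then, in $G$,

$$U_j(x)\ge U_j(y)\quad\text{for all }j\ne i.\tag{6}$$

For $j\in S\setminus\{i\}$, the left side is the largest possible utility. For $j\notin S$, the inequality follows from (3). A player outside $S$ is critical in neither configuration, so for her the inequality also holds in every game $G^q$, $q\in P$.

**Claim 2.** In $G$ and in each $G^q$, every CIS partition is $\pi_\sigma$ for some $\sigma\in\Sigma$.

The anchors are apart, since otherwise $b$ has a CIS deviation to the empty coalition. Write their coalitions as $\{a\}\cup x$ and $\{b\}\cup(P\setminus y)$, so that $x\subseteq y$.

Suppose that $x\ne y$. The players in $y\setminus x$ have utility $0$ and may leave their coalitions without harming anyone. If one of the two anchor coalitions is unscripted, such a player has a CIS deviation to it. So both are scripted, and $y=x\cup\{i\}$ for some $i$. There are two cases.

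- *The targets agree.* One of $x,y$ is closer than the other to the word of that target. Player $i$ joins $a$ if $y$ is closer and joins $b$ if $x$ is closer. Nobody loses.
- *The targets differ.* By Claim 1, $y$ has a target $\sigma=(S,h,g)$ and $x$ has target $\sigma^i$. As $S\subseteq y$, all players with $b$ are outside $S$. By (6), nobody loses when $i$ joins $b$.

In both cases $i$ has a CIS deviation. Hence $x=y$.

If $x$ is unscripted, then $x\ne w_0$. Some player can move to her home anchor, which benefits her and harms nobody. So $x\in R(\sigma,i)$ for some arc.

Suppose that $x\ne w_{\sigma^i}$. Choose $j\in w_{\sigma^i}\setminus x$ if $|x|=k-1$, and $j\in x\setminus w_{\sigma^i}$ if $|x|=k$. Moving $j$ to the other anchor gives a member of $R(\sigma,i)$ that is closer to $w_{\sigma^i}$, so nobody loses. The critical players of $\sigma^i$ lie in both $x$ and $w_{\sigma^i}$, so $j$ is not one of them and she strictly gains. This contradiction proves Claim 2.

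**Claim 3.** If $i$ is critical in $\sigma$, then $\pi_\sigma$ is not CIS in $G^i$.

Let $i$ move from $a$ to $b$. The resulting set $w_\sigma\setminus\{i\}$ has target $\sigma^i$. Her utility rises from $3$ to at least $4$, and nobody else loses by (6). This proves Claim 3.

**The adversary.** A round starts in $G$ with $\tau$ updates by agent $a$ that change nothing. It then passes to $G^i$ and back to $G$, where $i\in P$ is uniformly random and independent across rounds.

By Claim 2, the algorithm's partition at the start of a round is some $\pi_\sigma$. With notice $\tau$, this partition is independent of the player $i$ of that round. So $i$ is critical in $\sigma$ with probability $(s-1)/p=\Omega(1)$. In that event, Claims 2 and 3 force the algorithm to move to some $\pi_\rho$ with $\rho\ne\sigma$, which costs at least $k/20$ by (5).

Each round has $\tau+2$ updates and expected cost $\Omega(n)$. By averaging, for any number of rounds some fixed sequence has expected cost $\Omega(n/\tau)$ per update. ∎
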